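\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Lang}{\mathbb{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\hold}{\mathit{hold}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\done}{\mathit{done}}
\newcommand{\offer}{\mathit{offer}}
\newcommand{\take}{\mathit{take}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\cp}{\mathit{copy}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}

\title{Five Locks Make LTL Model-Checking Undecidable for Dynamic Pushdown
Networks with Lock Inheritance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dynamic pushdown networks with nested locks (L-DPNs) model recursive programs
that create threads and synchronize through finitely many locks. Song and
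Touili study single-indexed LTL model-checking for L-DPNs and assume, as being
without loss of generality, that a new thread holds no lock. We determine how
far this assumption can be relaxed. We let a new thread inherit a chosen subset
of the locks of its parent. A lock is free again once all its holders have
released it. We show that the existence of a run in which every thread runs
forever and satisfies its formula is then undecidable ($\Pi^0_1$-complete) with
five locks, even for a fixed formula and threads that do not use their stacks.
The number five is optimal. With at most four locks the problem is decidable,
for recursive threads and regular valuations, although it is EXPSPACE-hard with
three. It is also decidable with any number of locks if at most one of them can
have unboundedly many holders at a time, whereas two such locks suffice for
undecidability.
\end{abstract}

\section{Introduction}

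A thread that has locked a resource often delegates the work on it to threads
that it creates. Dynamic Pushdown Networks (DPNs) \cite{BMT05} describe
recursion and thread creation, and L-DPNs add a finite set of locks that each
thread uses in a nested style \cite{LMW09}. Song and Touili \cite{ST16} consider
the model-checking of L-DPNs against single-indexed LTL formulas
$\bigwedge_i f_i$: is there a run in which every instance of the $i$-th pushdown
system satisfies $f_i$? In their semantics (Item $\alpha_2$ in Sect.~2.2 of
\cite{ST16}) a new instance holds no lock, and this is said to lose no
generality. Decidability with nested locks has since been extended to regular
tree properties and to dynamically created locks \cite{MMW23}, still for threads
that start with no lock held.

In this work, we drop the assumption. A new instance may start with any subset
of the locks of its parent, and the rest of the semantics stays the same. Each
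instance uses its locks in a nested style, and a lock is free when no instance
holds it. This is the behavior of a lock guard behind a reference-counted
pointer, or of a \texttt{flock} lock that is inherited through \texttt{fork} and
given up by closing the descriptor.

We show that single-indexed LTL model-checking becomes undecidable, and we find
the exact number of locks at which this happens.
\begin{itemize}
\item With \emph{five} locks the problem is $\Pi^0_1$-complete. Hardness holds
for the formula $\F\,\done$ and for instances that do not use their stacks and
make at most five steps before they idle (Theorems~\ref{thm-five}
and~\ref{thm-four}).
\item With at most \emph{four} locks it is decidable, for arbitrary pushdown
systems, single-indexed LTL formulas and regular valuations
(Theorem~\ref{thm-four}).
\item With \emph{three} locks it is already EXPSPACE-hard for the formula
$\F\,\done$ (Theorem~\ref{thm-three}).
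\end{itemize}
There is a second sharp threshold. The problem is decidable for any number of
locks if at most one of them can have unboundedly many holders at a time. This
covers programs that hand locks over without sharing them. Our undecidability
proof uses two such locks.

Neither side of the threshold follows from the usual arguments. Undecidability
proofs for locks let two stacks communicate through non-nested locks
\cite{KIG05}, or create unboundedly many locks \cite{MMW23}. Here the locks are
fixed, and we show that the stacks can be eliminated. We store numbers in the
sets of instances that share a lock, and use three more locks to move a number
from one shared lock to another. Decidability proofs rely on acquisition
structures \cite{KIG05,LMW09,ST16}, which exploit the fact that a critical
section can be executed without interruption. With inheritance this is false. We
prove instead that a run which acquires only two locks can be compressed to
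bounded depth, and deduce that four locks always admit a periodic witness.

\medskip\noindent
{\bf Outline.} Section~\ref{prel} defines the model and the problem.
Section~\ref{nets} shows that the problem is equivalent to the existence of a
fair run in a simple kind of net. Section~\ref{lower} proves the lower bounds
and Section~\ref{upper} the upper bounds. Section~\ref{related} compares the
results with earlier work.

\section{Preliminaries}\label{prel}

\subsection{Dynamic Pushdown Networks with Lock Inheritance}

Let $\Lang$ be a finite set of locks. A \emph{lock stack} is a word over $\Lang$
without repetitions. It lists the locks of an instance, the most recent last.

\begin{definition}
A \emph{DPN with lock inheritance (IL-DPN)} $\MM$ consists of $\Lang$ and
pushdown systems $\PP_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le n$, with disjoint
finite sets $P_i$ of control locations. The finitely many rules in $\Delta_i$
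have the forms
\[
\text{(I) } p\gamma\stackrel{a}{\hookrightarrow}p'\omega
\qquad\text{and}\qquad
\text{(II) } p\gamma\stackrel{a}{\hookrightarrow}p'\omega\rhd(p_2\omega_2,\sigma_2),
\]
where $a\in\{\tau,\acq(l),\rel(l)\mid l\in\Lang\}$, $p,p'\in P_i$,
$\gamma\in\Gamma_i$, $\omega\in\Gamma_i^*$, $p_2\omega_2\in P_j\Gamma_j^*$ for
some $j$, and $\sigma_2$ is a lock stack.
\end{definition}

A \emph{local configuration} is a pair $(p\omega,\sigma)$ with $\sigma$ a lock
stack. A rule leads from $(p\gamma u,\sigma)$ to $(p'\omega u,\sigma')$, where
\begin{itemize}
\item $\sigma'=\sigma$ if $a=\tau$;
\item $\sigma'=\sigma l$ and $l$ does not occur in $\sigma$, if $a=\acq(l)$;
\item $\sigma=\sigma' l$ if $a=\rel(l)$.
\end{itemize}
Nested use of locks is thus built in. A rule of form (II) also requires every
lock of $\sigma_2$ to occur in $\sigma$ or $\sigma'$. It creates a new instance
in the configuration $(p_2\omega_2,\sigma_2)$. A \emph{local run} is an infinite
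sequence of such steps of one instance.

A \emph{global configuration} is a finite multiset of local configurations. A
lock is \emph{free} if it occurs in none of them. In a global step one instance
applies a rule, and $\acq(l)$ is allowed only if $l$ is free. We start from a
single local configuration $e_0$. A \emph{global run} is an infinite sequence of
global steps in which every instance moves infinitely often. A thread that
terminates is modelled by a $\tau$-loop.

A lock is \emph{bounded} if the number of instances holding it is bounded over
all reachable global configurations. The L-DPNs of \cite{ST16} are the IL-DPNs
in which every $\sigma_2$ is empty. All their locks are bounded.

\subsection{Single-indexed LTL Model-Checking for IL-DPNs}

A \emph{valuation} assigns a set of local configurations to each atomic
proposition. It is \emph{simple} if membership depends only on the control
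location and the set of held locks. It is \emph{regular} if it may also depend
on the stack content, through given finite automata. A \emph{single-indexed LTL
formula} is a conjunction $f=\bigwedge_{i=1}^n f_i$ of LTL formulas. Following
\cite{ST16}, $\MM$ \emph{satisfies} $f$ if it has a global run from $e_0$ in
which, for each $i$, the local run of every instance of $\PP_i$ satisfies $f_i$.
The \emph{model-checking problem} is to decide this, given $\MM$, $e_0$, $f$ and
a regular valuation.

\subsection{A Motivating Example}

In the following program, the main thread locks a directory and one of its
files, and starts some workers. The workers keep the file locked, but not the
directory.
\begin{verbatim}
  Main:   acq(dir); acq(file);
          while (*) spawn Worker holding [file];
          rel(file); rel(dir);
  Worker: process one part of the file; rel(file);
\end{verbatim}
Every thread is nested, but the program shows two effects that L-DPNs lack.
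First, the next acquisition of \texttt{file} waits for unboundedly many threads,
so it tests a number for zero. Second, along the line of descent from the main
thread to a worker, \texttt{dir} is acquired first and also given up first. Our
undecidability proof combines these two effects.

\subsection{Known Results}\label{known}

We use the following facts.
\begin{itemize}
\item[(K1)] Finite products of well-quasi-orders are well-quasi-orders
(Dickson's lemma). Finite words over a well-quasi-order are well-quasi-ordered
by embedding \cite{Hig52}.
\item[(K2)] The runs of a pushdown system that satisfy an LTL formula under a
regular valuation are described by a computable B\"uchi pushdown automaton
\cite{BEM97,EKS03}. Such automata are effectively closed under intersection with
$\omega$-regular languages. Their emptiness is decidable in polynomial time, and
an ultimately periodic accepted word is computable when the language is nonempty
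\cite{BEM97}.
\item[(K3)] Non-halting of deterministic counter machines started with zero
counters is $\Pi^0_1$-complete \cite{Min67}.
\item[(K4)] Consider a finite automaton whose transitions increment or decrement
one of several nonnegative counters, all initially zero. Reachability of a given
state is EXPSPACE-hard \cite{Lip76}.
\end{itemize}

\section{IL-DPNs and Lock Nets}\label{nets}

\subsection{Lock Nets}

\begin{definition}
A \emph{lock net} $\NN$ over $\Lang$ consists of a finite set $Q$ of states, an
initial state, a map $\hold:Q\to2^\Lang$, and finitely many rules of two kinds:
\begin{itemize}
\item \emph{acquisitions} $q\to q'$, where $\hold(q')=\hold(q)\cup\{l\}$ for a
lock $l\notin\hold(q)$;
\item \emph{plain rules} $q\to q_1$ and $q\to q_1q_2$, where
$\hold(q_i)\subseteq\hold(q)$.
\end{itemize}
\end{definition}

A configuration is a finite multiset of states, whose elements we call
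\emph{tokens}. We write $G\le H$ for multiset inclusion. A token in state $q$
\emph{holds} the locks in $\hold(q)$. A step replaces one token by one or two new
tokens, its \emph{children}, according to a rule. Plain rules are always
enabled. An acquisition of $l$ is enabled if $l$ is free, i.e., held by no token.
The tokens of a run form a forest, and we count a token among its own ancestors
and descendants.

A run is \emph{fair} if each of its tokens is eventually replaced. A
configuration is \emph{live} if a fair run starts from it. The net is live if its
initial configuration, one token in the initial state, is live. For
$K\subseteq\Lang$, a \emph{$K$-run} is a run that acquires only locks in $K$.
Bounded locks are defined as for IL-DPNs.

Two properties are immediate from the definition.
\begin{description}
\item[Monotonicity.] If $G\le H$, a run from $H$ restricts to a run from $G$: keep
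the steps of the descendants of the tokens of $G$. The restriction preserves
fairness and passes through smaller or equal configurations.
\item[Descent.] After an acquisition of $l$, and until the next one, every holder
of $l$ descends from the token created by this acquisition, through tokens that
all hold $l$.
\end{description}

\subsection{From Lock Nets to IL-DPNs}

Given $\NN$, we build an IL-DPN $\MM_\NN$ with the same locks and one pushdown
system, whose stack never changes. A token in state $q$ is represented by an
instance that starts at location $q$ with the locks $\hold(q)$, in some fixed
order. The instance chooses a rule for $q$ and executes the following code, the
choice being made by its first step.
\begin{enumerate}
\item If the rule acquires $l$, perform $\acq(l)$.
\item Create one instance for each state on the right-hand side.
\item Release all locks in the nested order, and loop at the location $\done$.
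\end{enumerate}
The proposition $\done$ holds exactly at this location.

\begin{lemma}\label{lem-to-dpn}
$\NN$ is live iff $\MM_\NN$ satisfies $\F\,\done$.
\end{lemma}
\begin{proof}
Given a fair run of $\NN$, execute the code for each step without interruption,
and insert enough loops of the finished instances in between.

Conversely, given a global run, replace each token at the moment when its
instance makes its first step. Suppose that a token present at some moment holds
$l$. Either its instance exists and has not moved, or the parent instance has
made its first step and has released nothing yet. In both cases $l$ is held in
$\MM_\NN$. Hence every acquisition is enabled in $\NN$. The run is fair because
every instance completes its code. \qed
\end{proof}

\subsection{From IL-DPNs to Lock Nets}

We now fix $\MM$, $e_0$, $f$ and a regular valuation. Intuitively, an instance
that skips a critical section and waits in its place can only help the others.
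We show that, up to such omissions, finitely many local runs suffice.

A \emph{start} is $e_0$ or a configuration $(p_2\omega_2,\sigma_2)$ in a rule of
form (II). We record a local step by the letter $(\sigma,\sigma',e)$, where
$\sigma$ and $\sigma'$ are the lock stacks before and after it, and $e$ is the
created start or $\bot$. A \emph{trace} is a sequence of such letters in which
consecutive lock stacks agree. For a start $e$ of $\PP_i$, let $W_e$ be the set
of traces of the local runs from $e$ that satisfy $f_i$. Since the lock stack
fits in the control location, (K2) gives a B\"uchi pushdown automaton for $W_e$.

An \emph{excursion at $\sigma$} is a finite, possibly empty, trace from $\sigma$
to $\sigma$ in which every lock stack has the prefix $\sigma$. For infinite
traces we write $u\sqsubseteq w$ if $u=a_1a_2\cdots$ and
$w=z_0a_1z_1a_2z_2\cdots$ with letters $a_j$ and excursions $z_j$.

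\begin{lemma}\label{lem-basis}
For each start $e$ one can compute a finite set $B_e\subseteq W_e$ of ultimately
periodic traces such that every $w\in W_e$ has some $u\in B_e$ with
$u\sqsubseteq w$.
\end{lemma}
\begin{proof}
For an ultimately periodic $u$, the traces $w$ with $u\sqsubseteq w$ form an
effectively $\omega$-regular set. A B\"uchi automaton stores a suffix of $u$. It
either matches the next letter of this suffix, which it must do infinitely
often, or skips a letter of $w$ whose lock stacks extend the current lock stack
of $u$.

Begin with $B_e=\emptyset$. While some trace of $W_e$ is above no element of
$B_e$, add an ultimately periodic such trace to $B_e$. Each iteration is
effective by (K2). For termination, we show that every infinite sequence
$w_1,w_2,\dots$ of ultimately periodic traces in $W_e$ has $w_i\sqsubseteq w_j$
for some $i<j$.

We define a well-quasi-order $\preceq$ on the excursions at $\sigma$, by downward
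induction on $|\sigma|\le|\Lang|$. An excursion at $\sigma$ is a unique product
of \emph{atoms}. An atom is a letter $(\sigma,\sigma,e')$ or a word $azb$, where
$a$ acquires a lock $l$, $z$ is an excursion at $\sigma l$, and $b$ releases $l$.
Compare one-letter atoms by equality, and put $azb$ below $azb$ with $z$ replaced
by $z'$ whenever $z\preceq z'$. Let $\preceq$ be the embedding order on words of
atoms. It is a well-quasi-order by (K1). If $z\preceq z'$, then $z$ results from
$z'$ by deleting disjoint factors that are excursions.

Write an ultimately periodic trace as $yv^\omega$, where $v$ begins with a
shortest lock stack of the periodic part. Then $v$ is a nonempty excursion.
Choose a position of $y$ with a shortest lock stack. Before this position, single
out each letter that leads to a lock stack shorter than all earlier ones. After
it, single out the last letter that leaves each length smaller than the final
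length. This gives
\[
yv^\omega=z_0a_1z_1\cdots a_rz_r\,v^\omega,\qquad r\le 2|\Lang|,
\]
with excursions $z_0,\dots,z_r$. Infinitely many $w_i$ have the same letters
$a_1,\dots,a_r$. By (K1), for two of them, $w_i$ and $w_j$ with $i<j$, the tuples
$(z_0,\dots,z_r,v)$ are related componentwise by $\preceq$. Then
$w_i\sqsubseteq w_j$. \qed
\end{proof}

The states of the lock net $\NN_\MM$ are the starts and the finitely many
suffixes of the traces in the sets $B_e$. Each state holds the locks of its first
lock stack, and $e_0$ is the initial state. There is a rule $e\to u$ for each
$u\in B_e$. A suffix $u=(\sigma,\sigma',e)\,u'$ has the rule $u\to u'$ if
$e=\bot$, and $u\to u'e$ otherwise. If the letter both acquires a lock and
creates an instance, we split the rule into $u\to\hat u$ and $\hat u\to u'e$,
where $\hat u$ is a new state with $\hold(\hat u)=\hold(u')$.

\begin{lemma}\label{lem-to-net}
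$\MM$ satisfies $f$ iff $\NN_\MM$ is live. Every lock that is bounded in $\MM$ is
bounded in $\NN_\MM$.
\end{lemma}
\begin{proof}
Take a run of $\NN_\MM$. When it applies $e\to u$, let the corresponding instance
follow a local run from $e$ that has trace $u$ and satisfies its formula. Execute
a split letter at the first of its two rules. The same locks are free on both
sides at all times, and each lock has at least as many holders in $\MM$ as in the
net. This proves the claim on bounded locks. If the run of the net is fair, we
obtain a global run that satisfies $f$.

Conversely, take a global run that satisfies $f$. We select instances and steps
from the root downwards, beginning with the initial instance. For a selected
instance with start $e$ and trace $w$, choose $u\in B_e$ with $u\sqsubseteq w$.
Select the steps that match $u$, and the instances that these steps create.
Execute the selected steps in their original order. Only excursions are omitted,
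so at every moment the lock stack of a selected instance is a prefix of its
original lock stack. Thus all selected acquisitions are enabled. Every selected
instance moves infinitely often, so we obtain a fair run of $\NN_\MM$. \qed
\end{proof}

\section{Model-Checking with Five Locks}\label{lower}

We describe lock nets by finite-state \emph{processes}. A process can acquire a
lock, drop a lock, or fork a new process that receives some of its locks. Each
instruction is one rule of the net. A finished process holds no lock and idles
by a rule $q\to q$.

\subsection{A Ring of Three Locks}

We use three \emph{ring locks} $r_0,r_1,r_2$, which are never passed to a forked
process. A process at \emph{position} $z\in\mathbb N$ holds $r_{z\bmod 3}$. It
moves to a neighboring position by acquiring the lock of that position and then
dropping the old lock. Its position changes at the acquisition. For even
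$k\ge4$ we define two routines.
\begin{description}
\item[$\offer(k)$:] from position $2$, move down to $0$, up to $k$, and down to
$2$.
\item[$\take(k)$:] enter at position $3$ by acquiring $r_0$, move down to $1$, up
to $k+1$, down to $k-1$, and drop the ring lock.
\end{description}
The \emph{peak} of $\offer(k)$ is the step that reaches position $k$. One process,
the \emph{server}, takes position $2$ before any other process exists, and then
uses the ring locks only in offers. All other processes use them only in takes.

Intuitively, two processes on the ring cannot pass each other, so they must
follow almost the same path. A take therefore needs an offer of its own height.
An offer, on the other hand, may remain unused.

\begin{lemma}\label{lem-ring}
(a) If the server is between offers and no take is in progress, then $\offer(k)$
can be executed alone, or together with one $\take(k)$.

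(b) In every run, each completed $\take(k)$ is in progress at the peak of some
$\offer(k)$. At most one take is in progress at any peak.
\end{lemma}
\begin{proof}
(a) An offer alone is never blocked. With a take, let the taker enter, and let the
two processes move in turn, the server first when going down and the taker first
when going up. The taker stays one or two positions above the server, so every
move is enabled. The taker leaves when the server is at $k-2\ge2$.

(b) During the take, let $w$ be the position of the taker and $z$ that of the
server. They hold different locks, so $w-z$ is never a multiple of $3$. It changes
by at most one in each step. Hence there is a fixed integer $j$ such that
$g=z+3j$ lies in $\{w-2,w-1\}$ throughout the take. The first value of $g$ is $1$
or $2$, and the last is $k-3$ or $k-2$. The minimum of $g$ is $-1$ or $0$, and
the maximum is $k-1$ or $k$.

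As $k\ge4$, both extremes differ from the first and the last value. So the server
changes direction at both. It turns upwards only at position $0$, which gives
$3j\in\{-1,0\}$ and thus $j=0$. It turns downwards only at the top of an offer,
which is even. So the maximum is $k$, and the peak of an $\offer(k)$ occurs during
the take. Just after a peak the server holds two ring locks, which leaves one for
all the takers. \qed
\end{proof}

\subsection{From Counter Machines to Lock Nets}

Fix a deterministic counter machine with counters $c_1,\dots,c_m$ and initial
location $q_0$. Its instructions are increments, tests (``if $c_i=0$ go to $q'$,
else decrement $c_i$ and go to $q''$'') and halt. By adding a counter, we may
assume that every test is followed by an increment of a counter that is never
decremented. The sum of the counters is then unbounded if the machine does not
halt.

Let $C=\{c_1,\dots,c_m,s,d\}$, and choose distinct even numbers $k(c,\pi)\ge6$ for
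$c\in C$ and $\pi\in\{0,1\}$. We use two more locks, $x_0$ and $x_1$. The initial
process is the server. It acquires $r_2$ and $x_1$, and forks a \emph{watchdog}
that receives no lock and repeats $\take(4)$ forever. The server then works in
\emph{rounds} $t=1,2,\dots$. In round $t$ it holds $x_\pi$, where
$\pi=t\bmod2$, and it has three operations.
\begin{description}
\item[$!c$:] fork a \emph{worker} that receives $x_\pi$, executes
$\take(k(c,\pi))$, drops $x_\pi$ and idles.
\item[$?c$:] execute $\offer(k(c,1-\pi))$.
\item[$\tick$:] execute $\offer(4)$.
\end{description}
The server ends the round by acquiring $x_{1-\pi}$ and dropping $x_\pi$.

Let $\vin_t(c)$ and $\vout_t(c)$ be the numbers of operations $?c$ and $!c$ in
round $t$. If round $t+1$ is completed, then
\begin{equation}\label{eq-gain}
\vin_{t+1}(c)\ \ge\ \vout_t(c)\qquad\text{for all } c\in C.
\end{equation}
Indeed, round $t+1$ ends with an acquisition of $x_\pi$, so all workers forked in
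round $t$ have completed their takes by then. By Lemma~\ref{lem-ring}(b), those
forked by $!c$ need distinct offers of height $k(c,\pi)$ in rounds $t$ and $t+1$.
These offers are exactly the operations $?c$ of round $t+1$.

The workers thus carry counter values from round to round, but the values may
increase on the way. To cope with such errors we use a decreasing budget, as is
done for unreliable machines in \cite{May03,OW06,DL09}. The server stores a
location of the machine, initially $q_0$. In a round at location $q$, it chooses
a line of the table below, executes a word of the regular expression, and moves
to the new location. Here $\cp(X)=(\sum_{c\in X}{?c}\,{!c})^*$. The halting
location has no round.
\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}c}
\text{instruction at } q & & \text{operations} & \text{new location}\\ \hline
\text{increment } c_i,\text{ go to } q'
 & \mathrm{R1} & {?s}\ {!c_i}\ \cp(C) & q'\\
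 & \mathrm{R2} & (\sum_j {?c_j})\ ({?d}\,{!d}+\sum_j {?c_j}\,{!s})^* & q_0\\
 & \mathrm{R3} & \tick\ {!d}\ ({?d}\,{!d}\,{!s})^* & q_0\\ \hline
\text{test } c_i,\text{ go to } q' \text{ or } q''
 & \mathrm{R4} & \cp(C\setminus\{c_i\}) & q'\\
 & \mathrm{R5} & {?c_i}\ {!s}\ \cp(C) & q''
\end{array}
\]

The \emph{budget} of $v\in\mathbb N^C$ is $|v|=v(s)+\sum_jv(c_j)$. Read as maps
from $\vin$ to $\vout$, the rounds have the following effects.
\begin{itemize}
\item R1, R4 and R5 execute the instruction and preserve the budget and $d$. The
counter $s$ is the unused budget, and R1 needs $\vin(s)>0$.
\item R2 needs $\vin(s)=0$ and $|\vin|>0$. It restarts the machine with zero
counters and budget $|\vin|-1$, and preserves $d$.
\item R3 needs $|\vin|=0$. It restarts the machine with zero counters and budget
$\vin(d)$, and increments $d$.
\end{itemize}

\begin{lemma}\label{lem-machine}
This lock net is live iff the counter machine does not halt.
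\end{lemma}
\begin{proof}
Suppose that the machine does not halt. We choose rounds with $\vin_1=0$ and
$\vin_{t+1}=\vout_t$. Simulate the machine by R1, R4 and R5. The sum of its
counters is unbounded, so we reach an increment with $s=0$. Apply R2 if the budget
is positive and R3 otherwise, and repeat. As R2 decreases the budget, R3 occurs
infinitely often. By Lemma~\ref{lem-ring}(a), we can execute each $?c$ together
with the take of a worker from the previous round, and each $\tick$ together with
a take of the watchdog. All workers of round $t$ then finish in round $t+1$, so
every round can be ended. Inserting idle steps gives a fair run.

Now suppose that the machine halts, and let $N$ exceed the sum of its counters at
every point of the computation. Assume that there is a fair run. The watchdog
completes infinitely many takes. By Lemma~\ref{lem-ring}(b) there are infinitely
many rounds R3, so all rounds are completed and (\ref{eq-gain}) always holds. The
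value of $d$ never decreases, and it grows in each round R3. Hence some round
$t_1$ of type R3 has $|\vout_{t_1}|>N$. Let $t_2$ be the next round of type R3.
Then $|\vin_{t_1+1}|>N$ and $|\vin_{t_2}|=0$.

Let $t$ be the last round between $t_1$ and $t_2$ with $|\vin_t|>N$. We have
$|\vout_t|\le|\vin_{t+1}|\le N$. So round $t$ has type R2, and it restarts the
machine with budget exactly $N$. We show by induction that every round $t'$ with
$t<t'\le t_2$ has type R1, R4 or R5, and ends with budget $N$ in a configuration
of the true computation. Since $|\vin_{t'}|\le N=|\vout_{t'-1}|$, inequality
(\ref{eq-gain}) forces $\vin_{t'}$ and $\vout_{t'-1}$ to agree on
$s,c_1,\dots,c_m$. The choice of $N$ gives $\vin_{t'}(s)>0$. This excludes R2 and
R3, and the other rounds execute the next instruction correctly. For $t'=t_2$ we
have a contradiction. \qed
\end{proof}

No state of the net holds more than three locks. So each instance of $\MM_\NN$
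holds at most three locks, and its code has at most five steps before the final
loop.

The ring locks are bounded in $\MM_\NN$. Every round other than R4 contains an
offer, so does every iteration of a star, and R4 is never followed by R4. Hence no
process keeps a ring lock for more than a bounded number of its own steps. No rule
gives a ring lock to two children. So only boundedly many instances receive a ring
lock between two of its acquisitions.

With (K3) and Lemmas~\ref{lem-to-dpn} and~\ref{lem-machine}, we obtain the main
lower bound.

\begin{theorem}\label{thm-five}
Single-indexed LTL model-checking is $\Pi^0_1$-hard, hence undecidable, for
IL-DPNs with five locks, three of which are bounded. This holds for the formula
$\F\,\done$, a simple valuation, and instances that never change their stacks,
hold at most three locks at a time and make at most five steps before they idle.
\end{theorem}

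\subsection{The Ring Alone}

Without $x_0$ and $x_1$, the ring still counts. Take an automaton as in (K4), with
initial state $q_0$ and target $q_f$. Choose distinct even numbers $k(c)\ge6$ of
linear magnitude for its counters. The server acquires $r_2$, forks the watchdog,
and follows a path of the automaton \emph{backwards} from $q_f$. For a decrement
of $c$, it forks a worker that receives no lock and executes $\take(k(c))$. For an
increment of $c$, it executes $\offer(k(c))$. At $q_0$ it may switch to repeating
$\offer(4)$ forever.

In a fair run, the watchdog forces the server to make this switch, and every
worker needs its own offer after it has been forked. So, on the path read
forwards, the decrements are matched with distinct earlier increments of the same
counter. Such a matching exists exactly when the counters stay nonnegative.
Conversely, a path with such a matching gives a fair run by
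Lemma~\ref{lem-ring}(a). The net has polynomial size, so Lemma~\ref{lem-to-dpn}
gives the following.

\begin{theorem}\label{thm-three}
Single-indexed LTL model-checking is EXPSPACE-hard for IL-DPNs with three locks,
even for the formula $\F\,\done$, a simple valuation, and instances that never
change their stacks.
\end{theorem}

For a fixed number of locks, the translation into lock-free DPNs in \cite{ST16}
takes polynomial time and keeps the formula and the simplicity of the valuation.
No such translation can be correct for IL-DPNs with three locks, because
$\mathrm P\ne\mathrm{EXPSPACE}$. Indeed, the lock-free problem is in P for a fixed
formula and simple valuations: using (K2), repeatedly discard each start that has
no satisfying local run creating only remaining starts.

\section{Model-Checking with Four Locks}\label{upper}

We give two semi-algorithms for lock nets. One recognizes the nets that are not
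live. The other searches for a periodic fair run. The main task is to show that
this search is complete when there are at most four locks.

\subsection{Sweeps and Lassos}

A \emph{sweep} from $G$ is a finite run that replaces every token of $G$. A
concatenation of infinitely many sweeps is fair. The next lemma uses the standard
argument for systems with increasing errors \cite{FS01,OW06,DL09}.

\begin{lemma}\label{lem-core}
The set of lock nets that are not live is recursively enumerable.
\end{lemma}
\begin{proof}
Add a marked copy of each state, with the same locks and the same rules, whose
right-hand sides stay unmarked. Given $G$, begin with the set $S$ that contains
only the marked copy of $G$. While some one-step successor of an element of $S$ is
above no element of $S$, add it to $S$. This stops by Dickson's lemma. By
monotonicity and induction, every configuration reachable from the marked copy of
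$G$ is then above an element of $S$. Let $\mathit{Next}(G)$ consist of the elements
of $S$ without marks. Each is the end of a sweep from $G$, and the end of every
sweep from $G$ is above one of them.

If $G$ is live, it has a sweep to a live configuration, so by monotonicity
$\mathit{Next}(G)$ has a live element. Hence the net is live iff the tree generated
by $\mathit{Next}$ from the initial configuration has an infinite branch. This tree
is computable and finitely branching. By K\"onig's lemma, it is finite iff the net
is not live. \qed
\end{proof}

A \emph{lasso} is a run from the initial configuration to some $G$, followed by a
sweep from $G$ to $G+E$, such that every state of $E$ occurs in $G$ and no token of
$E$ holds a lock acquired in the sweep.

\begin{lemma}\label{lem-lasso}
A lock net that has a lasso is live.
\end{lemma}
\begin{proof}
Repeat the rules of the sweep forever, each time on an oldest token of the required
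state. The accumulating copies of $E$ block no acquisition. A token of the sweep is
either replaced in the sweep, or lies in $G+E$ and so has a state that occurs in
$G$. In both cases its state is the left-hand side of a rule of the sweep. So every
state that occurs is served infinitely often, and every token is eventually
replaced. \qed
\end{proof}

\subsection{Runs that Acquire Two Locks}

With three locks, Lemma~\ref{lem-ring} can force the server to make one offer for
each waiting worker. We show that nothing similar is possible with two locks.
Intuitively, while one process alternates between two locks, the others can use
only one lock at a time, and any number of them can do so in the same gap.

\begin{lemma}\label{lem-two}
For every lock net there is a number $D$ with the following property. If $|K|\le2$
and there is a $K$-run from $G$ to $H$, then there is a $K$-run from $G$ to some
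$H'\le H$ in which every branch of the forest has at most $D$ tokens.
\end{lemma}
\begin{proof}
Let $\rho$ be a shortest $K$-run from $G$ to a configuration below $H$, and let
$G_t$ be its configuration after step $t$. Locks outside $K$ block no step of a
$K$-run, so we ignore them. A token is \emph{bare} if it holds no lock of $K$. Put
\[
n=|Q|,\qquad s=n(n+2),\qquad M=(2^{s+1}+1)^n,\qquad m=M+2n+2 .
\]

\emph{Step 1: repetitions.} No token $x$ has a proper descendant $y$ in the same
state such that all tokens between them hold the locks of $x$. Otherwise, delete
the steps of all descendants of $x$ that are not descendants of $y$, and let $x$
wait and take the place of $y$. While it waits, $x$ holds only locks that were held
on the branch to $y$ at that time. The result is a shorter $K$-run that ends below
$H$. This has three consequences.
\begin{itemize}
\item[(i)] A branch has at most $n$ bare tokens.
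\item[(ii)] At most $s$ consecutive tokens of a branch hold the same lock $l\in K$.
Indeed, at most $n$ of them hold only $l$. These separate at most $n+1$ stretches
of tokens with two locks, and each stretch has at most $n$ tokens.
\item[(iii)] Once $l\in K$ has been acquired in $\rho$, it never has more than
$2^s$ holders. This follows from (ii) and the descent property.
\end{itemize}
We claim that no branch has $2(s+1)m$ consecutive tokens none of which is bare. By
(i), the lemma then holds with $D=n+2(n+1)(s+1)m$. For $|K|\le1$ the claim follows
from (ii). So let $K=\{a,b\}$, and suppose that $\beta$ is such a stretch.

By (ii), any $s+1$ consecutive tokens of $\beta$ include one without $a$, and also
one without $b$, which therefore holds $a$. So within any $2(s+1)$ consecutive
tokens, $\beta$ acquires $a$, and likewise $b$. Hence there are steps
$t_1<\dots<t_m$ at which $\beta$ acquires $a$ and $b$ alternately. In each
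$G_{t_i}$ the token of $\beta$ holds both locks.

\smallskip
\emph{Step 2: outsiders.} Consider the part of $\rho$ from $G_{t_1}$ to $G_{t_m}$,
with its own forest. A token is an \emph{outsider} if it has a bare ancestor in this
forest, and an \emph{insider} otherwise. A \emph{founder} is an outsider that is not
the child of an outsider. Founders are bare, and the tokens of $\beta$ are insiders.

If an outsider holds a lock, the last acquisition of this lock was made by an
outsider. By descent, all its holders are then outsiders. Now $\beta$ always holds a
lock, and it holds both in $G_{t_m}$. So no outsider ever holds both locks, and all
outsiders in $G_{t_m}$ are bare.

We divide the steps of the outsiders into \emph{blocks}. A block consists of a step
of a bare outsider, together with the steps of the non-bare tokens that descend from
it through non-bare tokens. Only the first step of a block can be an acquisition,
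and a block leaves only bare tokens. Thus a block can be executed without
interruption whenever its first token is present and the lock it acquires, if any,
is free. Afterwards the same locks are free as before.

\smallskip
\emph{Step 3: postponing blocks.} Let $j=m-2n$. Remove all blocks below the founders
that exist at or before time $t_j$. These founders are bare and simply wait, so the
remaining steps up to $t_m$ stay enabled. We put the blocks back on $2n$ occasions,
just before the steps $t_{j+1},\dots,t_m$. Just before step $t_i$, the lock that this
step acquires is free. There we execute every removed block whose first token is
present and which acquires this lock or no lock.

Of two consecutive occasions, one provides $a$ and the other $b$. So after $2r$
occasions, the first $r$ removed blocks along every branch have been executed. By
(i), all removed blocks are executed before step $t_m$. We reach $G_{t_m}$ and
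continue as in $\rho$. This gives a $K$-run $\rho'$ with the same length and the
same end as $\rho$, in which only insiders move between the steps $t_1$ and $t_j$.

\smallskip
\emph{Step 4: shortening.} For $2\le i\le j$, the configuration of $\rho'$ after step
$t_i$ consists of the insiders of $G_{t_i}$ and all founders that have appeared so
far. Insiders are not bare, and both locks have been acquired by step $t_2$. By
(iii) there are at most $2^{s+1}$ insiders, so they form one of at most $M$
multisets. Since $j-1>M$, two indices $i<i'$ give the same multiset. The founders
only accumulate, so the configuration of $\rho'$ after $t_i$ is below the one after
$t_{i'}$. By monotonicity we can omit the steps in between. This contradicts the
choice of $\rho$. \qed
\end{proof}

\subsection{Finding a Lasso}

It remains to bring the number of lock holders back below a fixed bound again and
again. Intuitively, we wait until the least recently acquired lock becomes free.
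Every lock held at that moment was acquired while the old lock was still held. So
its holders were produced while two locks were unavailable, and with four locks this
is the situation of Lemma~\ref{lem-two}.

\begin{lemma}\label{lem-find}
A live lock net has a lasso if it has at most four locks, or if at most one of its
locks is unbounded.
\end{lemma}
\begin{proof}
Choose an inclusion-minimal set $K$ such that some reachable configuration has a
fair $K$-run, and call the reachable configurations with a fair $K$-run
\emph{good}. By minimality, a fair $K$-run from a good configuration acquires each
lock of $K$ infinitely often. We claim that there is a number $B$ such that from
every good configuration, some $K$-run leads to a good configuration in which at
most $B$ tokens hold a lock of $K$.

The claim implies the lemma. A good configuration has a sweep that is a $K$-run and
ends in a good configuration. Alternating such sweeps with the claim, we get
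reachable configurations $F_1,F_2,\dots$, each with at most $B$ holders of locks in
$K$, and each joined to the next by a sweep that is a $K$-run. Infinitely many $F_i$
have the same multiset of such holders and the same set of occurring states. By
Dickson's lemma, two of them satisfy $F_i\le F_j$ with $i<j$. This is a lasso.

We prove the claim. Let $G_0,G_1,\dots$ be a fair $K$-run from a good configuration.
All $G_t$ are good, and we may assume $K\neq\emptyset$. If all locks of $K$ are
bounded, there is nothing to do. If exactly one is unbounded, follow the run until
this lock is free.

Now let $|K|\le4$. Choose a time $t_0$ by which every lock of $K$ has been acquired.
Let $l_0\in K$ be the lock whose last acquisition up to $t_0$ is the earliest. Let
$t\ge t_0$ be the first time at which $l_0$ is free. It exists because $l_0$ is
acquired again. Let $l_1,\dots,l_r$, with $r\le3$, be the locks of $K$ that are held
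in $G_t$, ordered by the times $s_1<\dots<s_r$ of their last acquisitions up to $t$.
If $r=0$ we are done. Otherwise, by the choice of $l_0$ and $t$, the last
acquisition of $l_0$ up to $t$ precedes $s_1$. So the run from $G_{s_i}$ to $G_t$ is
a $K_i$-run, where
\[
K_i=K\setminus\{l_0,l_1,\dots,l_i\},\qquad |K_i|\le2\qquad(1\le i\le r).
\]

Put $H_{r+1}=G_t$. For $i=r,\dots,1$ we construct a $K_i$-run from $G_{s_i}$ to some
$H_i\le H_{i+1}$. There is a $K_i$-run from $G_{s_i}$ to $H_{i+1}$. For $i=r$ it is
the given run. For $i<r$, follow the given run to $G_{s_{i+1}}$ and then the run just
constructed. Lemma~\ref{lem-two} turns it into a $K_i$-run to some $H_i\le H_{i+1}$
whose branches have at most $D$ tokens. The lock $l_i$ has one holder in $G_{s_i}$
and is not acquired in this run. So it has at most $2^D$ holders in $H_i$.

The configuration $H_1$ is reachable from $G_0$ by a $K$-run. It is good by
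monotonicity, since $H_1\le G_t$. It is below every $H_i$, so at most $3\cdot2^D$ of
its tokens hold a lock of $K$. \qed
\end{proof}

Given an instance of the model-checking problem, we compute $\NN_\MM$. We then run
the procedure of Lemma~\ref{lem-core} in parallel with an enumeration of finite runs
in search of a lasso. By Lemmas~\ref{lem-to-net}, \ref{lem-core}
and~\ref{lem-lasso}, any answer is correct. By Lemma~\ref{lem-find}, an answer is
given in the two cases below.

\begin{theorem}\label{thm-four}
Single-indexed LTL model-checking for IL-DPNs with regular valuations is in
$\Pi^0_1$. It is decidable for IL-DPNs with at most four locks. It is also decidable,
with any number of locks, under the promise that at most one lock is unbounded. By
Theorem~\ref{thm-five}, neither four nor one can be increased.
\end{theorem}

\section{Related work}\label{related}

{\bf Decidable locking disciplines:} Acquisition histories for nested locks are due
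to Kahlon, Ivan\v{c}i\'c and Gupta \cite{KIG05}. They were extended to reachability in
DPNs in \cite{LMW09}, and to joins in \cite{GLMSW11}. Single-indexed LTL is studied
for DPNs in \cite{ST13} and for L-DPNs in \cite{ST16}. The strongest liveness result
we know is that of Mascle, Muscholl and Walukiewicz \cite{MMW23}. They verify regular
tree properties of strongly fair runs, for pushdown processes with nested and
dynamically created locks. The problem is EXPTIME-complete, and polynomial when the
numbers of priorities and of locks per process are fixed. A child there receives
access to locks of its parent, but holds none of them. Bounded lock chains
\cite{Kah09} and contextual locking \cite{BCMV13,LMSW13} relax nesting inside a
thread. We keep every thread nested and relax the ownership of locks.

Our proofs do not use Theorem~4 of \cite{ST16}, which as printed needs a repair: an
acquisition structure may announce a release that never occurs. If two instances
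each acquire $l$ and then idle, both can keep $l$ in their component $R$ forever, and
the product has a run in which both hold $l$. The decidability asserted in
\cite{ST16} does hold, as a special case of Theorem~\ref{thm-four}.

\medskip\noindent
{\bf Undecidability with locks:} The proof in \cite{KIG05} uses two pushdown systems
with non-nested locks. The idea of signalling by hand-over-hand locking, on which our
ring is based, comes from there. Theorem~5 of \cite{MMW23} gives undecidability for
finite-state processes with four locks \emph{per process}. It needs non-nested
locking and unboundedly many locks in total. Theorem~\ref{thm-five} needs no stack,
only nested instances, and five locks in the whole network.

\medskip\noindent
{\bf Unreliable machines and well-quasi-orders:} B\"uchi nonemptiness of counter
automata with incrementing errors is $\Pi^0_1$-complete \cite[Theorem~2.9]{DL09}; see
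also \cite{May03,OW06}. The budget in Lemma~\ref{lem-machine} and the tree in
Lemma~\ref{lem-core} are adapted from this line of work. The saturation in
Lemma~\ref{lem-core} is the one for downward well-structured systems \cite{FS01}.
Lemma~\ref{lem-basis} follows the classical way of computing minimal words of a
context-free language \cite{vL78}, with an order close to the priority embedding of
\cite{HSS14}. To our knowledge, the simulation with five inherited locks and the
matching Lemmas~\ref{lem-two} and~\ref{lem-find} are new.

The algorithm of Theorem~\ref{thm-four} comes with no complexity bound. The exact
complexity for two, three and four locks remains open.

\end{document}
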